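# Predicting logical errors in situ can take exponentially many rounds under bounded-degree Gibbs Pauli noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pauli noise whose errors follow a Gibbs distribution with bounded degree and bounded potentials can be learned from polynomially many product-state experiments. Such experiments interrupt error correction. We ask whether they can be replaced by experiments in situ, with the qubits kept in a fixed code, if one only wants the logical error probability $p_{\rm L}$ or a good decoder.

We show that in general they cannot. Fix $\epsilon>0$ and a sufficiently small noise parameter $p$, and take any LDPC stabilizer code on $n$ qubits with distance $d\ge\ln(n/p)$. We construct weak Gibbs noise for which either task needs $p_{\rm L}^{-(1-\epsilon)}=e^{\Omega(d)}$ rounds in situ, even if a multiplicative error $e^{\Omega(d)}$ is tolerated. The exponent is optimal up to $\epsilon$. The interaction hypergraph is known and has bounded range and degree, but need not be geometrically local. For short-range noise on the rotated surface code, we prove an $\Omega(1/p_{\rm L})$ bound for prediction when $p$ is polynomially small in $d$. We also give short-range noise with exactly the syndrome distribution of depolarizing noise and a different logical channel.

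## Introduction

There are two common ways to say that a Pauli channel is local. One asks that it be a composition of independent channels on few qubits. The other asks that its errors have a conditional independence structure, so that they follow a Gibbs distribution [2–4]. For the second class, Rouzé and Stilck França [1] showed that both the structure and the parameters can be learned efficiently with single-qubit Clifford gates, robustly to state preparation and measurement (SPAM) errors. Polynomially many of their experiments determine the logical error probability of any code to within a constant factor, however small that probability is.

For the first class, dedicated experiments are unnecessary. Wagner, Kampermann, Bruß and Kliesch [5] proved that syndrome statistics determine the logical channel whenever the noise is correctable. Xiao et al. [6] and Zheng et al. [7] extended this to circuits and gave efficient estimators. In particular, Ref. [6] predicts exponentially small logical error rates of LDPC codes from polynomially many syndromes. The natural strengthening of Ref. [1] would be the same guarantee for Gibbs noise.

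In this work, we rule out that strengthening. On every LDPC code of at least logarithmic distance, there is weak Gibbs noise of bounded range and degree for which no in situ protocol does substantially better than waiting for logical failures (Theorem 6). This covers both predicting the failure probability and calibrating a decoder, and it allows adaptivity, ancillas and logical measurements. On the surface code, the hard noise can keep every conditional error rate within a constant factor of that of depolarizing noise. Its interactions may join distant qubits, so we treat short-range noise separately, at low error rates (Theorem 7). We also show that the identifiability theorem of Ref. [5] does not extend to Gibbs noise (Proposition 8).

For unrestricted noise, a lower bound is immediate: add a rare undetectable burst. This is unavailable here, since the local marginals of a Gibbs distribution determine the probabilities of all its rare events. Earlier obstructions concern other settings. They include the poor predictive power of standard error metrics [8], temporally correlated models with equal syndrome histories [9], and learning syndrome distributions from local statistical queries [10].

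Our construction uses the choice between two stabilizer-equivalent errors as a hidden spin, which is present only where an error occurred. Hidden variables are a known source of non-identifiability in Markov fields [11]. We couple the spins through parity constraints. While these are independent, their signs can be removed by the usual gauge transformation of spin glasses [12]. We arrange that dependencies first appear when almost half of a logical operator is in error, so that the signs govern logical failures and almost nothing else. Parity systems that are locally satisfiable and globally frustrated come from proof complexity [13, 14], and our bounds on failure probabilities adapt the cluster argument of Refs. [15, 16].

## Preliminaries

Let $\mathbb P_n$ be the group of $n$-qubit Pauli strings modulo phases, and $\mathbb P_\Lambda$ the subgroup supported on a set $\Lambda$. We write $|P|$ for the weight of $P$. We consider channels $\mathcal P(\rho)=\sum_P\mu(P)P\rho P$ with
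$$\mu(P)\propto\exp\Big(\sum_h\theta^h(P_h)\Big),$$
where $h$ runs over the hyperedges of a hypergraph on the qubits. As in Ref. [1], the range is the largest size of a hyperedge, the degree $D$ is the largest number of neighbors of a qubit, and $\beta$ bounds the potentials $|\theta^h|$.

The *conditional odds* of $\mu$ are the ratios $\mu(P\sigma_i)/\mu(P)$, where $P_i=I$ and $\sigma\in\{X,Y,Z\}$. We call $\mu$ *local stochastic with rate $x$* if, for every set $T$, the probability that all qubits of $T$ suffer an error is at most $x^{|T|}$.

A code with stabilizer group $\mathcal S$ is $w$-LDPC if its generators have weight at most $w$ and each qubit lies in at most $w$ of them. A *logical operator* is a string outside $\mathcal S$ that commutes with $\mathcal S$. The distance $d$ is the least weight of one. A decoder $\mathcal D$ maps syndromes to Pauli strings, possibly at random, and fails on $P$ if its output is not in $P\mathcal S$. Let $p_{\rm L}(\mathcal D,\mu)$ be its failure probability after one use of the channel with a perfect syndrome, and put $p_{\rm L}(\mu)=\min_{\mathcal D}p_{\rm L}(\mathcal D,\mu)$. For $R\ge1$ we study two tasks:

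- *$R$-prediction:* output a number between $p_{\rm L}(\mu)/R$ and $R\,p_{\rm L}(\mu)$.
- *$R$-calibration:* output a decoder with $p_{\rm L}(\mathcal D,\mu)\le R\,p_{\rm L}(\mu)$.

A protocol is *in situ* if each use of $\mathcal P$ is immediately preceded by an ideal measurement of the generators of the given code. It is otherwise arbitrary. This includes repeated syndrome extraction, logical benchmarking, and experiments that entangle the logical qubits with a noiseless reference.

Our lower bounds should be compared with the following upper bounds, which concern only the number of experiments. Here $C_{\rm SPAM}$ is the constant of Ref. [1] that bounds from below the SPAM attenuation factors of strings of weight at most $D+1$.

**Proposition 1** (see Appendix B). *Let $\mu$ be Gibbs on a known hypergraph of constant range and degree, with potentials bounded by $\beta\ge1$. Each of the following succeeds with probability at least $2/3$.*

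1. *The product-state circuits of Ref. [1] solve both tasks for $R=4$ in $e^{O(\beta)}C_{\rm SPAM}^{-2}\,n^2\log n$ runs.*
2. *Given $p_*\le p_{\rm L}(\mu)$, an in situ protocol solves both tasks for $R=16$ with $O(n\log(n\beta)/p_*)$ uses.*

Let $\bar\mu$ be the law of the coset $P\mathcal S$ for $P\sim\mu$. This is the logical channel in the sense of Ref. [5].

**Lemma 2.** *Suppose that no answer is correct for both $\mu$ and $\mu'$. An in situ protocol with $N$ uses that is correct with probability $2/3$ on each has $N\ge1/(3\|\bar\mu-\bar\mu'\|_{\rm TV})$.*

*Proof.* On a joint eigenspace of the generators, all strings in a coset act identically up to a phase. The protocol can therefore be simulated from $N$ independent samples of $\bar\mu$. Its two output laws are at distance at least $1/3$ and at most $N\|\bar\mu-\bar\mu'\|_{\rm TV}$. ∎

Let $\Gamma$ be the graph that joins two qubits when they share a generator or a hyperedge. We will use the standard fact that, in a graph of degree at most $g$, at most $(eg)^j$ connected sets of size $j$ contain a given vertex.

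**Lemma 3.** *(i) With $F$ ranging over the logical operators whose support is connected in $\Gamma$,*
$$p_{\rm L}(\mu)\le\sum_F\sum_P\sqrt{\mu(P)\mu(PF)}.$$

*(ii) Let $\mu=\mu_\Lambda\otimes\nu$ and $\mu'=\mu'_\Lambda\otimes\nu$. If $A,A'\in\mathbb P_\Lambda$ and $AA'$ is a logical operator, then every decoder satisfies*
$$p_{\rm L}(\mathcal D,\mu)+p_{\rm L}(\mathcal D,\mu')\ge\min\{\mu_\Lambda(A),\mu'_\Lambda(A')\}.$$

*Proof.* (i) Decode to a most likely string $Q$ with the observed syndrome. If this fails on $P$, then $PQ$ is a logical operator. Split $PQ$ along the connected components of its support. Each piece commutes with every generator, so some piece $F$ is a logical operator. No hyperedge meets two pieces, whence
$$\mu(PF)/\mu(P)=\mu(Q)/\mu(QF)\ge1.$$
Thus $\mu(P)\le\sqrt{\mu(P)\mu(PF)}$, and we sum over $P$ and $F$.

(ii) For each string $E$ outside $\Lambda$, the errors $AE$ and $A'E$ have the same syndrome and lie in different cosets. The decoder's failure probabilities on them sum to at least one. Average over $E\sim\nu$. ∎

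## Hiding the signs of the interaction

Fix disjoint sets of qubits $B_a$, called blocks. On each block fix two distinct non-identity strings $U_a,V_a$ whose product $g_a$ lies in $\mathcal S$. Define the spin
$$s_a(P)=\begin{cases}+1&\text{if }P_{B_a}=U_a,\\-1&\text{if }P_{B_a}=V_a,\\0&\text{otherwise.}\end{cases}$$
A block is *occupied* if its spin is nonzero. Let $P^*\in P\mathcal S$ be the string obtained by replacing $V_a$ with $U_a$ on every block of spin $-1$.

Take a list of tuples $h_j$ of block labels, with repeated entries allowed, and signs $b_j=\pm1$. Our noise models are
$$\mu_b(P)\propto W_b(P):=p^{|P^*|}e^{JH_b(P)},\qquad H_b(P):=\sum_jb_j\prod_{a\in h_j}s_a(P),\tag{1}$$
where products count multiplicity. These are Gibbs distributions on a hypergraph that does not depend on $b$. Qubits outside the blocks suffer independent depolarizing noise.

The rotated surface code gives the simplest example. Up to exchanging $X$ and $Z$, one of its boundaries carries $\lfloor d/2\rfloor$ disjoint generators $ZZ$ on adjacent qubits, and the product of $X$ along this boundary is a logical operator. We use these pairs as blocks, with $U_a=XX$ and $V_a=YY$. Then $|P^*|=|P|$.

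The *parity vector* of a tuple records the multiplicities of its entries modulo 2. Call a set $O$ of blocks *free* if the tuples with all entries in $O$ have linearly independent parity vectors.

**Lemma 4.** *Suppose that under both $\mu_b$ and $\mu_{b'}$ the set of occupied blocks is free with probability at least $1-\delta$. Then $\|\bar\mu_b-\bar\mu_{b'}\|_{\rm TV}\le\delta$.*

*Proof.* Fix a free set $O$. By linear independence, there is $x\in\{\pm1\}^O$ with $\prod_{a\in h_j}x_a=b_jb'_j$ for every tuple inside $O$. Multiplication by $\prod_{a:\,x_a=-1}g_a$ permutes the strings whose occupied set is $O$. It preserves $P\mathcal S$ and $P^*$, and it replaces $s_a$ by $x_as_a$. Tuples not inside $O$ contribute zero to (1), so this map carries $W_b$ to $W_{b'}$.

Summing over free sets, we find that the two coset laws agree when conditioned on the occupied set being free. Both $\bar\mu_b$ and $\bar\mu_{b'}$ dominate $1-\delta$ times this common law. ∎

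## Lower bound for LDPC codes

We need a parity system that stays free until almost every block is occupied, and whose signs matter greatly after that.

**Lemma 5** (see Appendix A). *For every $\eta\in(0,1/4]$ there are integers $k=O(1/\eta)$ and $\Delta=O(1/\eta^2)$ with the following property. For every $M\ge1$ there are $m=200M$ tuples $h_j\in[M]^k$ and signs $b_j^-$ such that:*

1. *each label occurs in at most $\Delta$ tuples;*
2. *every $O\subseteq[M]$ with $|O|\le(1-\eta)M$ is free;*
3. *$\sum_jb_j^-\prod_{a\in h_j}s_a\le m/8$ for all $s\in\{0,\pm1\}^M$.*

Placing two copies of this system along a shortest logical operator gives our main result.

**Theorem 6.** *For every $w$ and $\epsilon\in(0,1)$ there is a constant $C$ such that the following holds. Let $J\ge C$ and $0<p\le e^{-CJ}$. Take any $w$-LDPC stabilizer code on $n$ qubits with distance $d\ge\ln(n/p)$, and put $R=e^{Jd/w^3}$. There are four Gibbs distributions on a common hypergraph, with range and degree at most $C$ and $\beta\le C\ln(1/p)$, such that:*

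*(a) Each is local stochastic with rate $p^{1/3}$. For the rotated surface code, all conditional odds are within a factor $e^{\epsilon CJ}\le p^{-\epsilon}$ of $p$.*

*(b) Each satisfies $p^{(1+\epsilon)d/2}\le p_{\rm L}(\mu)\le p^{(1-\epsilon)d/2}$.*

*(c) Suppose an in situ protocol with $N$ uses solves $R$-prediction with probability $2/3$ on each of the four, or does so for $R$-calibration. Then, for each of the four,*
$$N\ge p_{\rm L}(\mu)^{-(1-\epsilon)}.$$

*Proof.* Put $\eta=\epsilon/4$ and take $k,\Delta$ from Lemma 5. The letter $K$ denotes constants that depend only on $w$ and $\epsilon$. We choose $C$ last, sufficiently large. The hypotheses give $d\ge\ln(1/p)\ge C^2$ and $n,1/p\le e^d$. They also show that any factor $e^{KJd}$ is at most $p^{-Kd/C}$.

*The blocks.* Let $L$ be a logical operator of weight $d$. Since $d>1$, every qubit lies in some generator. Choose a maximal family of generators that meet $\operatorname{supp}L$ and have disjoint supports. Every generator meeting $\operatorname{supp}L$ intersects a member. Each member intersects at most $w^2$ generators, and these cover at most $w^3$ qubits. The family therefore has at least $d/w^3$ members.

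Set $t=w^3$ and $M=\lfloor d/(2t)\rfloor$, and keep $2M$ members $g_a$. Enlarge their supports with qubits of $\operatorname{supp}L$ to obtain disjoint blocks, each containing exactly $t$ qubits of $\operatorname{supp}L$. Let $U_a=L_{B_a}$ and $V_a=U_ag_a$. For the rotated surface code, use instead $t=2$ and $2M$ of the boundary blocks described above, again with $M=\lfloor d/(2t)\rfloor$.

In both cases $|U_a|=t$ and $|B_a|\le2t$. Also $|V_a|\ge t$, because $Lg_a$ is a logical operator. Hence $|P^*|\ge|P|/2$ for all $P$. Let $\Lambda$ be the union of $\operatorname{supp}L$ and the blocks. Then $|\Lambda|\le2d$, and $m=200M$ satisfies $50d/t\le m\le100d$.

*The four distributions.* Divide the blocks into two halves of size $M$ and put the tuples of Lemma 5 on each half. Give a half either all signs $+1$ or the signs $b^-$. Equation (1) then defines $\mu_{++},\mu_{+-},\mu_{-+},\mu_{--}$, which obey the stated bounds on range, degree and potentials.

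For $P\in\mathbb P_\Lambda$ we have $|H(P)|\le\Delta|P^*|$, so
$$W(P)\le(pe^{\Delta J})^{|P^*|}\le1.\tag{2}$$
The normalization of the marginal $\mu_\Lambda$ thus lies between $1$ and $16^d$.

*Part (a).* Partition the qubits into cells, namely the blocks and the remaining single qubits. Condition on everything outside one cell. A non-identity string $E$ on that cell has odds at most $p^{|E|/2}e^{\Delta J}$ against the identity. The cell therefore has at least $j\ge1$ errors with conditional probability at most $4^{2t}e^{\Delta J}p^{j/2}\le p^{j/3}$. Multiplying over cells proves the local stochastic bound.

On the surface code, adding one error raises $|P^*|$ by one and changes $H$ by at most $\Delta\le\epsilon C$. This gives the bound on the odds.

*The coset laws are close.* Call a half *heavy* if more than $(1-\eta)M$ of its blocks are occupied. If neither half is heavy, the occupied set is free. Otherwise $|P_\Lambda^*|\ge(1-\eta)(d/2-t)$. By (2) and Lemma 4, any two of the four coset laws are within
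$$\delta:=16^d(pe^{\Delta J})^{(1-\eta)(d/2-t)}\le p^{(1-2\eta)d/2}.\tag{3}$$

*Lower bounds on failure.* Write $L=AA'$, where $A$ and $A'$ have disjoint supports and weights at most $(d+1)/2$. Choose them so that $A$ contains all the $U_a$ of the first half and $A'$ all those of the second. If the first half has signs $+1$, then $H(A)=m$, and likewise for $A'$ and the second half. Put
$$\lambda_{\rm high}:=16^{-d}p^{(d+1)/2}e^{Jm}.$$
Lemma 3(ii) gives, for every decoder $\mathcal D$,
$$2p_{\rm L}(\mathcal D,\mu_{++})\ge\lambda_{\rm high},\qquad p_{\rm L}(\mathcal D,\mu_{+-})+p_{\rm L}(\mathcal D,\mu_{-+})\ge\lambda_{\rm high}.\tag{4}$$
For all four distributions we have $H(A),H(A')\ge-m$, so $2p_{\rm L}(\mu)\ge e^{-2Jm}\lambda_{\rm high}$. It follows that
$$p_{\rm L}(\mu)\ge p^{(1+\eta)d/2}.\tag{5}$$

*Upper bounds on failure.* Fix $F$ as in Lemma 3(i), and let $\Lambda_F=\Lambda\cup\operatorname{supp}F$. This set has at most $3|F|$ qubits. The other qubits are independent of it and sum out, so
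$$\sum_P\sqrt{\mu(P)\mu(PF)}\le64^{|F|}\max_{\substack{P,Q\in\mathbb P_{\Lambda_F}\\PQ=F}}p^{(|P^*|+|Q^*|)/2}\,e^{J(H(P)+H(Q))/2}.\tag{6}$$

Let $u$ count the blocks occupied in both $P$ and $Q$. The logical operator $P^*Q^*$ is the identity on these blocks, so $|P^*|+|Q^*|\ge d+2u$. We also have $|P^*|+|Q^*|\ge\max\{d,|F|/2\}$. Averaging the two bounds yields
$$|P^*|+|Q^*|\ge d+u+\tfrac14(|F|-2d)_+.\tag{7}$$

Suppose that $\mu\ne\mu_{++}$. We claim that
$$p^{u/2}e^{J(H(P)+H(Q))/2}\le e^{3Jm/4}.\tag{8}$$
Any half contributes at most $m$ to $H$, and a half with signs $b^-$ contributes at most $m/8$. A half that is not heavy also contributes at most $m/8$, since by linear independence at most $M$ of its terms are nonzero. So $H(P)+H(Q)\le11m/8$, and (8) holds, unless a half with signs $+1$ is heavy in both $P$ and $Q$. In that remaining case $u\ge M/2$, so $p^{u/2}\le e^{-2Jm}$ once $C\ge1600$. Since $H\le2m$, the claim follows again.

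By (7) and (8), the right side of (6) is at most $64^{|F|}p^{d/2}e^{3Jm/4}p^{(|F|-2d)_+/8}$. At most $nK^j$ strings of weight $j$ have connected support. Lemma 3(i) therefore gives
$$p_{\rm L}(\mu)\le p^{d/2}e^{3Jm/4}\,n\sum_{j\ge d}(64K)^jp^{(j-2d)_+/8}\le K_1^dp^{d/2}e^{3Jm/4}=:\lambda_{\rm low}.\tag{9}$$
Here we used $64Kp^{1/8}\le1/2$, and $K_1$ depends only on $w$ and $\epsilon$. For $\mu_{++}$ the same bound holds with $e^{2Jm}$ in place of $e^{3Jm/4}$. Together with (5), this proves (b).

*Part (c).* Since $J\ge C$ and $t\le w^3$,
$$\lambda_{\rm high}/\lambda_{\rm low}\ge K^{-d}e^{Jm/4}\ge K^{-d}e^{12Jd/t}>2R^2.$$
By (4) and (9), no number is a correct prediction for both $\mu_{++}$ and $\mu_{--}$. Likewise, no decoder is a correct calibration for both $\mu_{+-}$ and $\mu_{-+}$. Lemma 2 and (3) give
$$N\ge\frac1{3\delta}\ge p^{-(1-3\eta)d/2}.$$
The result follows from (5), because $(1+\eta)(1-4\eta)\le1-3\eta$. ∎

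For fixed $J$ and $p$, the range, degree and potentials are all constants, as in Ref. [1]. On the surface code with constant $C_{\rm SPAM}$, product-state experiments then need $O(d^4\log d)$ runs, while in situ protocols need $e^{\Omega(d)}$ uses.

By Proposition 1, the exponent $1-\epsilon$ cannot be replaced by any constant above 1. The tolerance $R$ also has the right form for these examples, since ignoring the interactions altogether changes all probabilities by a factor $e^{O(Jd)}$. Finally, (4) holds for every decoder. The lower bound therefore also applies to predicting the failure probability of one known decoder, namely an optimal decoder for $\mu_{--}$.

## Short-range noise on the surface code

We now replace the random parity system by rings along the boundary. Given $\ell\ge3$ consecutive boundary blocks, join them in the cyclic order $1,3,5,\dots,6,4,2$. Each edge then acts on four qubits among six consecutive ones. We call such interactions *short-range*.

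**Theorem 7.** *There is an absolute constant $c>0$ such that the following holds. Let $\ell\ge3$ and $q\ge1$ be integers, let $0<\kappa\le1/4$, and let $p>0$ satisfy $\ell p^{\kappa/16}\le c$. On the rotated surface code of distance $d=4q\ell$, there are short-range Gibbs distributions $\mu_\pm$, with conditional odds in $[p^{1+2\kappa},p^{1-2\kappa}]$, such that*
$$p_{\rm L}(\mu_+)\ge p^{-\kappa q/16}\,p_{\rm L}(\mu_-).$$
*Any in situ protocol that distinguishes them with probability $2/3$ needs*
$$N\ge\frac{p^{-(2-\kappa)\ell}}{192\,q}$$
*uses. The same therefore holds for $R$-prediction with $R<p^{-\kappa q/32}$. For $q=1$ the bound is $\Omega(1/p_{\rm L}(\mu_+))$.*

*Proof.* Take $c=2^{-33}$ and write $z=p^{\kappa/16}$. Divide the boundary $\Lambda$ into $2q$ rings of $\ell$ blocks. Use (1) with the ring edges as tuples and $J=\kappa\ln(1/p)$. In $\mu_+$ all signs are $+1$. In $\mu_-$ one edge of each ring has sign $-1$. Adding one error changes $H$ by at most 2, which gives the bound on the odds.

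*Weights on the boundary.* Each block lies on two edges. Hence, for $P\in\mathbb P_\Lambda$,
$$\log_pW(P)=\Big(1-\frac\kappa2\Big)|P|+\kappa\sum_{\text{edges }aa'}\Big[\frac{|P_{B_a}|+|P_{B_{a'}}|}4-b_{aa'}s_as_{a'}\Big].$$
Call an edge *good* if both of its blocks carry $II$, or if $b_{aa'}s_as_{a'}=1$. The bracket vanishes on good edges and is at least $1/4$ on the others. Writing $u(P)$ for the number of edges that are not good, we get
$$W(P)\le p^{(1-\kappa/2)|P|}z^{4u(P)}.\tag{10}$$
Given the string on one block, at most one string on the next block makes their edge good. Summing over the configurations of a single ring therefore gives
$$\sum z^{u}\le16(1+16z)^{\ell-1}\le32.\tag{11}$$
In particular, the normalization of each ring lies between 1 and 32.

*The coset laws are close.* By (10) and (11), a given ring is fully occupied with probability at most $32p^{(2-\kappa)\ell}$. If no ring is fully occupied, the edges between occupied blocks form a forest, so the occupied set is free. Lemmas 2 and 4, with $\delta=64q\,p^{(2-\kappa)\ell}$, give the bound on $N$.

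*Failure under $\mu_+$.* Put $\pi=p^{(1-\kappa/2)d/2}$. Let $A$ be the product of $X$ on the first $q$ rings and $A'$ the product on the others. Then $W(A)=W(A')=\pi$, and Lemma 3(ii) gives
$$p_{\rm L}(\mu_+)\ge2^{-10q-1}\pi.\tag{12}$$
For $q=1$ we have $\pi=p^{(2-\kappa)\ell}$, which proves the last assertion of the theorem.

*Failure under $\mu_-$.* In Lemma 3(i), put $T=\operatorname{supp}F\setminus\Lambda$. After summing over the three values of $F_i$, a qubit $i\in T$ contributes a factor at most $3(2\sqrt p+2p)\le12\sqrt p$. Thus
$$p_{\rm L}(\mu_-)\le\sum_{T}\ \sum_{P,Q\in\mathbb P_\Lambda}(12\sqrt p)^{|T|}\sqrt{W(P)W(Q)},$$
where the sum is restricted to triples for which $T\cup\operatorname{supp}(PQ)$ is connected and has at least $d$ qubits. By (10), each term is at most $\pi\,12^{|T|}z^{2v}$, where $v=|T|+u(P)+u(Q)$.

We claim that $v\ge2q$. The signs on each ring multiply to $-1$, so the identity is its only configuration with all edges good. Each ring therefore either contributes to $u(P)+u(Q)$ or carries the identity in both $P$ and $Q$. Since $|\Lambda|=d$ and $|T|+|PQ|\ge d$, every ring of the second kind forces $2\ell$ further qubits into $T$. This proves the claim. Using $z^{2v}\le z^{2q}z^v$ and (11), we obtain
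$$p_{\rm L}(\mu_-)\le\pi z^{2q}\,32^{4q}\sum_T(12z)^{|T|}.$$

The subgraph of $\Gamma$ outside $\Lambda$ has degree at most 8. Either $T$ is connected with at least $d$ qubits, or each component of $T$ contains one of the $d$ qubits in the line next to $\Lambda$. Put $y=264z$, so that $8e\cdot12z\le y\le1/(8\ell)$. Then
$$\sum_T(12z)^{|T|}\le d^2\sum_{j\ge d}y^j+\Big(1+\sum_{j\ge1}y^j\Big)^d\le1+e^q\le4^q.$$
Hence $p_{\rm L}(\mu_-)\le2^{22q}z^{2q}\pi$. By (12), the ratio of the two failure probabilities is at least $2^{-33q}z^{-2q}\ge z^{-q}$. ∎

If only syndromes are recorded, even unlimited data may leave the logical channel undetermined. This happens for arbitrarily weak interactions.

**Proposition 8.** *Let $\ell\ge3$ be odd and $p,\lambda\in(0,1)$. On the rotated surface code of distance $2\ell$, let $\nu(P)\propto p^{|P|}$ be depolarizing noise. There is a Gibbs distribution $\mu$, obtained by reweighting $\nu$ with short-range factors in $[1-\lambda,1+\lambda]$, that has exactly the syndrome distribution of $\nu$ but satisfies $\bar\mu\ne\bar\nu$.*

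*Proof.* Join all the boundary blocks into one ring and number them in its cyclic order. Define two functions on a block, both zero on the strings not listed:

| | $II$ | $ZZ$ | $XX$ | $YY$ |
|---|---|---|---|---|
| $\psi$ | $p^2$ | $-1$ | $1$ | $-1$ |
| $\phi$ | $p^2/(1+p^2)$ | $-1/(1+p^2)$ | $-1/2$ | $1/2$ |

Set
$$\mu(P)\propto p^{|P|}\prod_{a\in\mathbb Z_\ell}\big(1+\lambda\,\phi(P_{B_a})\psi(P_{B_{a+1}})\big).$$
Expand the product over subsets of edges, and on each block sum over a class $\{E,E\cdot ZZ\}$. The sum of $p^{|E|}\phi(E)$ over any class is zero. Every nonempty proper subset of edges leaves some block with the factor $\phi$ alone, so its term vanishes. The empty subset gives the weights of $\nu$.

For the full set of edges, the sum of $p^{|E|}\phi(E)\psi(E)$ is $p^2$ on $\{II,ZZ\}$, is $-p^2$ on $\{XX,YY\}$, and is zero on the other classes. Multiplication by the logical $X$ along the boundary exchanges the first two classes on all $\ell$ blocks. It preserves the syndrome and, as $\ell$ is odd, reverses the sign of this term. The term therefore cancels from every syndrome probability and from the normalization.

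Now take one qubit from each block, and let $Q$ be the product of $Z$ along the $\ell$ lines through these qubits perpendicular to the boundary. It commutes with $\mathcal S$, so its eigenvalue under the channel depends only on the coset law. The full-ring term changes this eigenvalue by
$$\frac{(2\lambda p^2)^\ell}{(1+3p)^{d}}\Big(\frac{1-p}{1+3p}\Big)^{\ell(d-1)}\ne0.\qquad∎$$

The constants in Theorems 6 and 7 are not optimized and are far from experimental values. For short-range noise at fixed $p$, we do not prove a lower bound that is superpolynomial in $d$. Our bounds also leave open protocols that change the code between rounds.

## Appendix A: Construction of the parity system

*Proof of Lemma 5.* Put $\gamma=10^{-5}$. Let $k\ge4$ be the least even integer with $(1-\eta)^{k\gamma}\le2^{-405}$, and put $\Delta=3200k^2$. Draw $2m=400M$ independent uniform tuples from $[M]^k$. We exclude three events.

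*Some nonempty set of at most $\gamma M$ tuples has parity vectors summing to zero.* For $j$ given tuples, the probability of a zero sum is $\mathbb E_x(M^{-1}\sum_ax_a)^{kj}$, with $x$ uniform in $\{\pm1\}^M$. Since $k$ is even, replacing $k$ by 4 can only increase it. A union bound over the pairings of $4j$ entries then bounds it by $(4j-1)!!\,M^{-2j}\le(2j/M)^{2j}$. The event has probability at most
$$\sum_{1\le j\le\gamma M}\binom{400M}j\Big(\frac{2j}M\Big)^{2j}\le\sum_{j\ge1}(1600e\gamma)^j\le\frac19.$$

*Some set of at most $(1-\eta)M$ labels contains more than $\gamma M$ tuples.* A union bound over sets of labels and sets of tuples bounds the probability by
$$2^M\,2^{400M}(1-\eta)^{k\gamma M}\le1/16.$$

*More than $m$ tuples are crowded.* Here a tuple is crowded if one of its entries occurs in at least $\Delta$ other tuples. A given label occurs in at most $400k$ other tuples on average. By Markov's inequality, a tuple is crowded with probability at most $400k^2/\Delta=1/8$. A second application bounds the probability of the event by $1/4$.

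The three bounds sum to less than one. Fix an outcome that avoids all three events, and keep $m$ tuples that are not crowded. Property 1 follows from this choice. Property 2 follows from the absence of the first two events.

Finally, choose the signs uniformly at random. For fixed $s$, Hoeffding's inequality bounds the probability that property 3 fails by $e^{-m/128}$. Since $3^Me^{-m/128}<1$, some choice of signs works for all $s$. ∎

## Appendix B: Upper bounds

*Proof of Proposition 1.* Suppose that $\hat\mu/2\le\mu\le2\hat\mu$ pointwise. Then every decoder has failure probabilities under $\mu$ and $\hat\mu$ that agree within a factor 2. So $p_{\rm L}(\hat\mu)$ is a 2-prediction, and an optimal decoder for $\hat\mu$ is a 4-calibration.

(1) Let $\alpha_Q=2^{-n}\operatorname{tr}(Q\mathcal P(Q))$. We use the following result from the appendix of Ref. [1]. One run of its randomized circuit with $j$ uses of the channel yields, for every $Q$, a random variable with mean $C_Q\alpha_Q^j$ and variance at most $3^{|Q|}$. The factor $C_Q$ depends only on the SPAM noise, and by assumption $|C_Q|\ge C_{\rm SPAM}$ for $|Q|\le D+1$.

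Take medians of means at $j=0$ and $j=1$, and divide. With $O(C_{\rm SPAM}^{-2}\xi^{-2}\log n)$ runs, this estimates all $\alpha_Q$ with $|Q|\le D+1$ to within $\xi$. Fourier inversion then gives every entry of every marginal on at most $D+1$ qubits to within $\xi$. Each such entry is at least $e^{-O(\beta)}$.

Switching on the errors of $P$ one qubit at a time expresses $\mu(P)/\mu(I)$ as a product of at most $n$ conditional odds. Each of these is a ratio of two entries of the marginal on a qubit and its neighbors. Taking $\xi=e^{-O(\beta)}/n$ therefore determines all the ratios $\mu(P)/\mu(I)$ within a factor $\sqrt2$. Normalizing gives the required $\hat\mu$.

(2) Entangle the logical qubits maximally with a reference and apply the channel. Measuring the syndrome and the logical Bell basis reveals the coset of the error.

The potentials have $O(n)$ entries. Rounding them to a grid of spacing $\Theta(1/n)$ gives a list of $\exp(O(n\log(n\beta)))$ distributions, one of which is pointwise within a factor 2 of $\mu$. Take an optimal decoder for each distribution in the list. Under $\mu$, all of these decoders fail with probability at least $p_{\rm L}(\mu)\ge p_*$, and one fails with probability at most $4p_{\rm L}(\mu)$.

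By the multiplicative Chernoff bound and a union bound, $O(n\log(n\beta)/p_*)$ coset samples estimate all these failure probabilities within a factor 2. The smallest estimate is an 8-prediction, and the corresponding decoder is a 16-calibration. ∎
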